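\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\GL}{\mathsf{GL}}
\newcommand{\Lmu}{\mathsf{L}_\mu}
\newcommand{\dGL}{\mathsf{dGL}}
\newcommand{\dL}{\mathsf{dL}}
\newcommand{\CA}{\mathsf{CA}}
\newcommand{\CAu}{\mathsf{CA}^{!}}
\newcommand{\DC}{\mathsf{DC}}
\newcommand{\TR}{T_{\mathbb R}}
\newcommand{\X}{\mathcal X}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\widehat{#1}}

\title{Comprehension as Fixpoints and Games:\\
The Deductive Power of First-Order and Differential Game Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
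\maketitle

\begin{abstract}
The deductive power of first-order game logic and the first-order $\mu$-calculus is determined exactly. Over every countable first-order theory that is given by axiom schemata and has at least two elements, these calculi derive a formula if and only if its semantics is provable from one second-order comprehension principle. The principle allows a single existential set quantifier with at most one witness, followed by first-order quantifiers and tests for well-foundedness. If the theory has a pairing function or a well-order, the witness need not be unique.

For hybrid games this gives a completeness theorem without an oracle. The calculus of differential game logic, with one fixpoint axiom for differential equations and the schemata of suprema and dependent choice, derives a formula if and only if third-order arithmetic with $\Pi^2_1$-comprehension and dependent choice proves it valid. This covers all formulas, including alternating loops with real-valued moves. For the natural numbers, the general theorem gives a short proof of M\"ollerfeld's theorem on $\Pi^1_2$-comprehension.
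\end{abstract}

\section{Introduction}

No sound and effective calculus for programs that can count is complete. The customary substitute is relative completeness, which reduces valid formulas to the valid formulas of a simpler logic. This does not say what the calculus proves when no oracle for the simpler logic is at hand. For games there is a second difficulty. Differential game logic $\dGL$ is more expressive than its one-player fragment $\dL$ \cite{Platzer15}, so its formulas cannot all be translated into that fragment.

Abou El Wafa and Platzer \cite{AP} showed that first-order game logic $\GL$ and the first-order $\mu$-calculus $\Lmu$ have the same deductive power, and that reachability along a differential equation is a greatest fixpoint. They deduced completeness relative to $\dL$ when the moves inside loops are rational. They also observed that the game calculus proves more about one-player systems than the $\dL$ calculus does. This leaves open how much it proves.

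This article answers the question by comparing the calculus with direct mathematical reasoning about its semantics. Such reasoning forms sets like ``the states for which some strategy with a given property exists'', whose definitions quantify over sets. The calculus has no such quantifiers, and its loop invariants must be formulas. Nevertheless, over theories with pairing or a well-order, every proof that defines its sets with one set quantifier at a time can be replaced by a derivation in the calculus. Conversely, these definitions suffice to justify every derivation, once tests for well-foundedness are allowed in them. Over the real numbers with dependent choice, such tests need no set quantifier.

\subsubsection*{Contributions}

Let $\sem\varphi$ be the second-order formula that spells out the semantics of $\varphi$. Let $\CA$ be comprehension for formulas $\exists Z\,\psi$, where $\psi$ is first-order apart from tests for well-foundedness. Let $\CAu$ be its restriction to the case of at most one witness $Z$. For every countable set $T$ of first-order schemata that asserts the existence of two elements, Theorem~\ref{thm:main} shows
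\[
T\vdash_{\GL}\varphi \quad\Longleftrightarrow\quad \CAu+T\vdash\sem\varphi .
\]
If $T$ has pairing or a well-order, the same holds with $\CA$.

For hybrid games, the game calculus is equipped with the axioms of the real field, the schemata of suprema and dependent choice $\DC$, and one axiom that defines differential equations as fixpoints. Theorem~\ref{thm:dgl} shows that it derives a $\dGL$ formula exactly if $\Pi^2_1\text{-}\CA_0+\DC$ proves the formula valid. No robustness or rationality is assumed.

The proof has two main steps. Fixpoint induction, which is a rule about monotone operators, is shown to justify the transfinite iteration of nonmonotone ones. Such an iteration then collects witnesses for a set quantifier until the finitely many formulas used in a given proof cannot produce any further witness.

\subsubsection*{Outline}

Section~\ref{sec:calculi} fixes the calculi and the comprehension principles, and Section~\ref{sec:models} introduces general models. Nonmonotone induction is derived in Section~\ref{sec:nonmonotone} and used to eliminate comprehension in Section~\ref{sec:conservative}. Section~\ref{sec:equivalence} proves the converse and the main theorem. Section~\ref{sec:dgl} treats differential game logic, and Section~\ref{sec:related} discusses related work. Table~\ref{tab:overview} lists the resulting correspondences.

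\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Game calculus over} & \textbf{Matching theory} & \textbf{Reference}\\
\midrule
$T$ with at least two elements & $\CAu+T$ & Theorem~\ref{thm:main}\\
such $T$ with pairing or a well-order & $\CA+T$ & Theorem~\ref{thm:main}\\
Peano arithmetic & $\Pi^1_2\text{-}\CA_0$ & M\"ollerfeld \cite{Moellerfeld}\\
$\mathsf{ZF}$ & $\mathsf{GB}+\Pi^1_1\text{-}\CA$ & Corollary~\ref{cor:instances}\\
reals with ODEs, suprema and $\DC$ & $\Pi^2_1\text{-}\CA_0+\DC$ & Theorem~\ref{thm:dgl}\\
\bottomrule
\end{tabular}
\caption{In each row the calculus derives $\varphi$ exactly if the theory proves the semantics of $\varphi$.}
\label{tab:overview}
\end{table}

\section{Proof Calculi and Comprehension}\label{sec:calculi}

This section recalls the calculi of \cite{AP} and defines the second-order theories with which they are compared. All signatures are countable.

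\subsection{Game Logic and the $\mu$-Calculus}

The formulas and games of $\GL$ are
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\dia\alpha\varphi,
\qquad
\alpha::=a\mid{?\varphi}\mid\alpha\cup\alpha\mid\alpha;\alpha\mid\alpha^*\mid\alpha^d,
\]
where $p$ is an atomic first-order formula and $a$ is an atomic game. The logic $\Lmu$ has modalities for atomic games only. It adds fixpoint variables $X$ and formulas $\mu X.\chi$ with $X$ positive in $\chi$. Until Section~\ref{sec:dgl} the only atomic games are $x:=*$, whose modality is the quantifier $\exists x$. Assignments $\bar x:=\bar\theta$ are abbreviations.

Both calculi contain first-order logic with equality. Its axioms, including Leibniz's law, apply to all formulas. For atomic games they have the monotonicity rule and the context axiom $\rho\wedge\dia a\varphi\to\dia a(\rho\wedge\varphi)$, where $\rho$ has no free fixpoint variables and no free variables bound by $a$. The $\GL$ calculus adds Parikh's equivalences \cite{Parikh} for tests, choices, compositions and duals, together with
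\[
\varphi\vee\dia\alpha\dia{\alpha^*}\varphi\to\dia{\alpha^*}\varphi
\qquad\qquad
\frac{\varphi\vee\dia\alpha\psi\to\psi}{\dia{\alpha^*}\varphi\to\psi}.
\]
The $\Lmu$ calculus adds the fixpoint axiom and induction rule \cite{Kozen}
\[
\chi[X\mapsto\mu X.\chi]\to\mu X.\chi
\qquad\qquad
\frac{\chi[X\mapsto\psi]\to\psi}{\mu X.\chi\to\psi}.
\]
Let $F$ be the usual translation from $\GL$ to $\Lmu$. It commutes with connectives and atomic modalities, decomposes compound games, and turns $\dia{\alpha^*}\varphi$ into $\mu X.(\varphi\vee\dia\alpha X)$.

\begin{theorem}[Abou El Wafa and Platzer {\cite[Section~5]{AP}}]\label{thm:ap}
For any set of atomic games that includes the quantifiers, there is a translation $G$ from $\Lmu$ formulas without free fixpoint variables to $\GL$ such that $F$ and $G$ preserve derivability, $\vdash_{\GL}\varphi\leftrightarrow\varphi^{FG}$ and $\vdash_{\Lmu}\psi\leftrightarrow\psi^{GF}$.
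\end{theorem}

The following lemma is the $\Lmu$ version of the contextual induction rule of \cite{AP}.

\begin{lemma}[Contextual Induction]\label{lem:context}
Let $\rho$ have no free fixpoint variables. Suppose that no free variable of $\rho$ is bound in $\chi$ by a modality whose argument has a free fixpoint variable. Then $\rho\to(\mu X.\chi\to\psi)$ is derivable from $\rho\to(\chi[X\mapsto\psi]\to\psi)$.
\end{lemma}

\begin{proof}
First, $\rho\to(\psi_1\to\psi_2)$ derives $\rho\to(\chi[X\mapsto\psi_1]\to\chi[X\mapsto\psi_2])$. This is shown by induction on $\chi$, for all free fixpoint variables at once and with the premise reversed for negative ones. Modalities use the context axiom and monotonicity. For $\mu Y.\chi'$, apply the induction rule to the formula $\rho\to\mu Y.\chi'[X\mapsto\psi_2]$.

Now take $\psi_1\equiv(\rho\to\psi)$ and $\psi_2\equiv\psi$. With the premise this gives $\chi[X\mapsto\psi_1]\to\psi_1$, and the induction rule applies.
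\end{proof}

Consequently the deduction theorem holds in $\Lmu$ for assumptions without free variables.

A \emph{schema} is a formula that may have free relation variables. Its \emph{instances} replace them by formulas without free fixpoint variables, which may have additional free individual variables. A \emph{theory} is a set $T$ of first-order schemata that contains $\exists x\exists y\;x\neq y$. Write $T\vdash\varphi$ for derivability from all instances in the logic at hand. For example, Peano arithmetic then has induction for all game formulas.

\begin{lemma}[Transfer]\label{lem:transfer}
If $T\vdash_{\Lmu}\varphi^F$ then $T\vdash_{\GL}\varphi$.
\end{lemma}

\begin{proof}
By the deduction theorem, $\vdash_{\Lmu}\theta\to\varphi^F$ for a conjunction $\theta$ of universally closed instances. Every formula $\psi$ substituted in $\theta$ is provably equivalent to $\psi^{GF}$, and $F$ commutes with connectives and atomic modalities. Hence $\vdash_{\Lmu}(\theta'\to\varphi)^F$ for a conjunction $\theta'$ of universally closed $\GL$ instances. Theorem~\ref{thm:ap} gives $\vdash_{\GL}\theta'\to\varphi$.
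\end{proof}

\subsection{Second-Order Semantics and Comprehension}

It is convenient to give fixpoint variables explicit arguments. \emph{Fixpoint formulas} are built from atoms, including atoms $Z(\bar\theta)$ for relation variables $Z$, by connectives, individual quantifiers and $[\mu Z(\bar z).\chi](\bar\theta)$ with $Z$ positive in $\chi$. Greatest fixpoints $\nu$ are defined by duality.

This is a change of notation only \cite[Appendix~C]{AP}. After bound variables have been renamed apart, $Z(\bar\theta)$ stands for $\dia{\bar z:=\bar\theta}Z$, and the fixpoint stands for $\dia{\bar z:=\bar\theta}\mu Z.\chi$. Conversely, an $\Lmu$ formula becomes a fixpoint formula when every fixpoint variable receives the list of all individual variables of the formula as its arguments.

The \emph{semantics} $\sem\varphi$ of a fixpoint formula is the second-order formula obtained by replacing each $[\mu Z(\bar z).\chi](\bar\theta)$ by
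\[
\forall Z\,\bigl(\forall\bar z\,(\sem\chi\to Z(\bar z))\to Z(\bar\theta)\bigr).
\]
For a $\GL$ formula, $\sem\varphi$ is the semantics of $\varphi^F$. This is the usual definition of winning regions.

\begin{definition}[Comprehension]
The \emph{wf-formulas} are built from atoms by connectives, individual quantifiers and $\mathrm{WF}(\bar v,\bar u).\psi$. The latter abbreviates the statement that every nonempty relation $A$ contains some $\bar u$ such that $\psi(\bar v,\bar u)$ holds for no $\bar v\in A$. The principle $\CA$ consists of all formulas
\[
\exists X\,\forall\bar x\,\bigl(X(\bar x)\leftrightarrow\exists Z\,\psi(\bar x,Z)\bigr),
\]
where $\psi$ is a wf-formula without $X$ that may have individual and relation parameters. The principle $\CAu$ asserts the same under the hypothesis that each $\bar x$ has at most one $Z$ with $\psi(\bar x,Z)$.
\end{definition}

In $\CA+T$ and $\CAu+T$, the schemata of $T$ are universally closed second-order axioms. Proofs are in many-sorted first-order logic, so no other principle of set existence is available. Both principles include comprehension for wf-formulas, by adding the conjunct $Z=\emptyset$. Moreover, $Z$ may be a tuple of relations, because $Z_1,Z_2$ are coded uniquely by the relation $(d=e\wedge Z_1(\bar z_1))\vee(d\ne e\wedge Z_2(\bar z_2))$.

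\section{General Models}\label{sec:models}

Derivations in the calculi can be replaced by arguments about models in the style of Henkin \cite{Henkin}.

\begin{definition}[General Model]
A \emph{general model} $(M,\X)$ is a first-order structure $M$ with a family $\X$ of finitary relations over which the relation variables range. For every fixpoint formula $\varphi$, with parameters from $M$ and $\X$, the relation defined by $\sem\varphi$ must belong to $\X$. A schema holds if it holds for all values of its free variables.
\end{definition}

Inside a general model, $\varphi$ is written for $\sem\varphi$, and ``set'' and ``relation'' mean members of $\X$. The general models of a set of schemata are the models of a many-sorted first-order theory, so compactness applies to them.

Positive formulas are monotone. The Knaster--Tarski argument shows that $\mu Z(\bar z).\chi$ is the least prefixpoint in $\X$ and is a fixpoint. A relation $\lhd$ is \emph{well-founded} if every nonempty set has a minimal element. This holds exactly if $\mu A(u).\forall v\,(v\lhd u\to A(v))$ contains every element. Hence every wf-formula is equivalent to a fixpoint formula in general models. Note that a well-founded relation may have descending sequences outside the model. Ordinals are therefore not available.

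\begin{lemma}[General Completeness]\label{lem:henkin}
Let $\varphi$ be a formula of $\GL$, or of $\Lmu$ without free fixpoint variables. Then $T\vdash\varphi$ if and only if $\varphi$ holds in all general models of $T$.
\end{lemma}

\begin{proof}
Soundness is proved as for the standard semantics, since the sets involved are defined by formulas. The coincidence and substitution properties of fixpoints need no ordinals. Variables that are not bound in the body act as parameters. If an operator preserves independence of $x$ and has least fixpoint $P$, then $\forall x\,P$ is a prefixpoint and so equals $P$.

For completeness it suffices to consider $\Lmu$, by Lemma~\ref{lem:transfer}. Suppose $T\nvdash\varphi$. Regard each formula $\mu X.\chi$ without free fixpoint variables as an atom in its free individual variables. G\"odel's completeness theorem gives a structure $M$ that interprets these atoms, satisfies everything derivable from $T$, and falsifies $\varphi$ in some state. Let $\X$ consist of the relations definable in $M$ with parameters.

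Replace the free relation variables of a fixpoint formula $\psi$ by definitions of members of $\X$. By induction on $\psi$, the result holds in $M$ exactly where $\sem\psi$ holds of those members in $(M,\X)$. Only $\mu Z(\bar z).\chi$ needs an argument. By the fixpoint axiom and the induction hypothesis, it defines a prefixpoint in $\X$. Suppose $\beta$, with fresh parameters, defines another one. Then $\rho\equiv\forall\bar z\,(\chi[Z\mapsto\beta]\to\beta)$ holds, and Lemma~\ref{lem:context} derives $\rho\to(\mu Z.\chi\to\beta)$. So the formula defines the intersection of all prefixpoints in $\X$.

Thus $(M,\X)$ is a general model of $T$ in which $\varphi$ fails.
\end{proof}

The next lemma discards the relations that no formula defines. For $M_0\subseteq M$, call a relation \emph{$M_0$-definable} if a fixpoint formula defines it with parameters from $M_0$ and without relation parameters.

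\begin{lemma}[Hulls]\label{lem:hull}
Let $(M,\X)$ be a general model, and let $M_0\subseteq M$ meet every nonempty $M_0$-definable subset of $M$. Let $\X_0$ consist of the restrictions to $M_0$ of the $M_0$-definable relations. Then $(M_0,\X_0)$ is a general model, and every fixpoint formula with parameters from $M_0$ has the same truth value in both models. In particular, a schema holds in $(M_0,\X_0)$ if all its instances hold in $(M,\X)$.
\end{lemma}

\begin{proof}
The assumption makes $M_0$ a substructure, and it extends to definable sets of tuples. Show by induction on $\varphi$ that, for $\bar a$ in $M_0$ and $M_0$-definable $\bar A$, the formula $\varphi(\bar a,\bar A)$ holds in $(M,\X)$ exactly if it holds of the restrictions in $(M_0,\X_0)$. The assumption handles quantifiers. For a fixpoint, the induction hypothesis and the assumption show that an $M_0$-definable relation is a prefixpoint exactly if its restriction is one. The least prefixpoint in $\X$ is itself $M_0$-definable, so its restriction is the least prefixpoint in $\X_0$. All claims follow.
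\end{proof}

\section{Nonmonotone Induction}\label{sec:nonmonotone}

An operator $\Phi$ on $k$-ary relations is \emph{inflationary} if $A\subseteq\Phi(A)$ for all $A$. It need not be monotone. In the standard semantics it can be iterated along the ordinals until it stops, and Kreutzer \cite{Kreutzer} showed that monotone fixpoints define the result. This section shows that such an iteration exists in every general model. The letters $u,v,x,y$ range over $k$-tuples here, and $R_u=\{v:R(v,u)\}$.

\begin{definition}[Segment]
A \emph{segment} for $\Phi$ is a set $D$ with a total preorder $\unlhd$ on $D$, whose strict part $\lhd$ is well-founded, such that
\[
\{v:v\unlhd u\}=\Phi(\lhd_u)\qquad\text{for all }u\in D.
\]
It is \emph{closed} if $\Phi(D)=D$.
\end{definition}

Thus $v\lhd u$ says that $v$ enters the iteration before $u$. A segment that is not closed \emph{extends} to a segment on $\Phi(D)$, by placing $\Phi(D)\setminus D$ on top as a single level.

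\begin{theorem}[Nonmonotone Induction]\label{thm:ifp}
In a general model, every inflationary operator $\Phi(A)=\{x:\varphi(x,A)\}$ defined by a fixpoint formula with parameters has a closed segment.
\end{theorem}

\begin{proof}
Obtain $\varphi^+(x,X,Y)$ from $\varphi(x,X)$ by replacing each negative occurrence of an atom $X(\bar\theta)$ by $\neg Y(\bar\theta)$. Obtain $\varphi^-$ from $\neg\varphi$ in the same way. Both formulas are positive in $X$ and $Y$, and with $A^c$ the complement of $A$,
\[
\varphi^+(x,A,A^c)\iff x\in\Phi(A),\qquad\quad
\varphi^-(x,A,A^c)\iff x\notin\Phi(A).
\]
Define
\begin{align*}
N(S,x)&=\nu Y(u).\,\varphi^+(x,S_u,Y),\\
\Gamma(S)&=\{(x,y):y\in N(S,x)\text{ and }\varphi^-(y,S_x,N(S,x))\}.
\end{align*}
The operator $\Gamma$ is positive in $S$. Let $\prec$ be its least fixpoint. Intuitively $N(\prec,x)$ consists of the tuples that do not enter before $x$.

Call a set $D$ \emph{correct} if
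\begin{enumerate}
\item[(i)] ${\prec_u}\subseteq D$ for all $u\in D$, and on $D$ the relation $\prec$ is the strict part of a segment, and
\item[(ii)] $D\subseteq{\prec_u}$ for all $u\notin D$.
\end{enumerate}
Correctness is expressed by a fixpoint formula. Let $D$ be correct and $E=\Phi(D)\ne D$. Let $\unlhd$ be the extended segment on $E$. Two bounds on $\prec$ show that $E$ is correct.

\emph{Lower bound: $x\prec y$ for $x\in E\setminus D$ and $y\notin E$.} For $u\notin D$, condition (ii) and $\varphi^+(x,D,D^c)$ give $\varphi^+(x,\prec_u,D^c)$. Hence $D^c\subseteq N(\prec,x)$ by coinduction. In particular $y\in N(\prec,x)$. Moreover $\varphi^-(y,D,D^c)$ holds and $D\subseteq{\prec_x}$, so $\varphi^-(y,\prec_x,N(\prec,x))$ holds by monotonicity. Thus $(x,y)\in\Gamma(\prec)={\prec}$.

\emph{Upper bound: ${\prec_y}\subseteq{\lhd_y}$ for $y\in E$.} Let $U=\{(v,y):y\notin E\text{ or }v\lhd y\}$, so that $U_u={\lhd_u}$ for $u\in E$. It suffices to show $\Gamma(U)\subseteq U$. Suppose $(v,y)\in\Gamma(U)$ with $y\in E$, and put $N=N(U,v)$. As $y\in N\cap E$, this set has a $\lhd$-minimal element $u$. Then $u\unlhd y$ and $N\subseteq(\lhd_u)^c$. Since $u\in N$, the formula $\varphi^+(v,\lhd_u,N)$ holds. By monotonicity $v\in\Phi(\lhd_u)$, that is, $v\unlhd u$.

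Assume that $v\lhd y$ fails. Then $v,u,y$ lie on the same level, so $U_v={\lhd_u}={\lhd_y}$. Now $\varphi^-(y,U_v,N)$ and $N\subseteq(\lhd_y)^c$ give $y\notin\Phi(\lhd_y)$, which contradicts $y\unlhd y$. Hence $(v,y)\in U$.

The upper bound and the correctness of $D$ give ${\prec_u}={\lhd_u}$ for all $u\in E$. This proves (i) for $E$. The lower bound and (ii) for $D$ prove (ii) for $E$. Note also that ${\prec_x}=D$ for $x\in E\setminus D$.

Any two correct sets are nested, since $u\in D'\setminus D$ implies $D\subseteq{\prec_u}\subseteq D'$. By (i) and (ii), the smaller one is an initial part of the larger one and consists of entire levels. So the union of a definable family of correct sets is correct. For well-foundedness, observe that a nonempty subset of the union meets some member, and an element that is minimal there is minimal in the union.

Finally let $D$ be the union of all correct sets of the form $\Phi(\prec_x)$. If there were some $x\in\Phi(D)\setminus D$, then $\Phi(D)=\Phi(\prec_x)$ would be correct and hence contained in $D$. So $D$ is a closed segment.
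\end{proof}

\section{Comprehension as a Fixpoint}\label{sec:conservative}

This section shows that comprehension can be added to any general model without losing any schema, at the price of changing the model. A theory \emph{has pairing} if some formula defines an injection $M^2\to M$ in all its general models. It \emph{has a well-order} if some formula defines a well-founded linear order of $M$ in all of them.

\subsection{Collecting Witnesses}

Let $\varphi(\bar x,Z)$ be a fixpoint formula with only the displayed free variables, and let $W$ be a relation symbol that does not occur in it. Consider the schemata
\begin{align*}
\mathrm{Un}_\varphi:&\quad\varphi(\bar x,Z)\wedge\varphi(\bar x,Z')\to\forall\bar z\,(Z(\bar z)\leftrightarrow Z'(\bar z)),\\
\mathrm{Wit}_\varphi:&\quad\varphi(\bar x,Z)\to\exists a\,\varphi(\bar x,W(\bar x,a,\cdot)).
\end{align*}
The second says that $W$ stores a witness for every $\bar x$ that has one. It turns the set quantifier $\exists Z$ into the individual quantifier $\exists a$. The difficulty is that its instances may define $Z$ in terms of $W$, so storing witnesses can create new ones.

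\begin{lemma}[Witness Collection]\label{lem:witness}
Let $\Sigma\supseteq T$ be a set of schemata that has a general model and does not mention $W$. Suppose that $T$ has pairing, or $T$ has a well-order, or $\mathrm{Un}_\varphi\in\Sigma$. Then $\Sigma+\mathrm{Wit}_\varphi$ has a general model.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hull} with $M_0=M$, it suffices to find a general model of $\Sigma$ that satisfies all instances of $\mathrm{Wit}_\varphi$. By compactness, finitely many instances suffice. Let them replace $Z$ by $\chi_1,\dots,\chi_m$. As there are two elements, each $\chi_i$ is a special case of $\bigvee_i(d_i=e_i\wedge\chi_i)$ with new parameters $d_i,e_i$. So consider a single formula $\chi(\bar c,\bar z,W)$ with parameters $\bar c$.

Fix a general model $(M,\X)$ of $\Sigma$. A value for $W$ will be found in $\X$. For a candidate $B$, the \emph{slice} at $\bar x$ is $B(\bar x,\cdot,\cdot)$. Say that $B$ \emph{serves} $\bar x$ if $\exists a\,\varphi(\bar x,B(\bar x,a,\cdot))$. This depends only on the slice. Call $\bar c$ a \emph{$B$-index} for $\bar x$ if $\varphi(\bar x,\chi(\bar c,\cdot,B))$. The goal is a relation $D$ that serves every $\bar x$ with a $D$-index.

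Define when an element $a$ \emph{names} a $B$-index $\bar c$ for $\bar x$ according to the three cases:
\begin{enumerate}
\item With pairing, $a$ names $\bar c$ if $a$ is the code of the tuple $\bar c$.
\item With a well-order, every $a$ names the lexicographically least $B$-index for $\bar x$.
\item With $\mathrm{Un}_\varphi$, every $a$ names every $B$-index for $\bar x$.
\end{enumerate}
In each case, if $\bar x$ has a $B$-index then some index is named, and all indices for $\bar x$ named by the same $a$ define the same relation $\chi(\bar c,\cdot,B)$.

Let $\Phi(B)$ consist of $B$ and all $(\bar x,a,\bar z)$ such that $B$ does not serve $\bar x$ and $a$ names a $B$-index $\bar c$ for $\bar x$ with $\chi(\bar c,\bar z,B)$. Theorem~\ref{thm:ifp} gives a closed segment $(D,\unlhd)$ for $\Phi$. Fix $\bar x$.

Suppose first that the slice of $D$ at $\bar x$ is nonempty. Let $u$ be minimal among the tuples of $D$ that begin with $\bar x$, and put $B={\lhd_u}$. The slice of $B$ is empty and $u=(\bar x,a,\bar z)\in\Phi(B)$. Thus $\Phi(B)(\bar x,a,\cdot)=\chi(\bar c,\cdot,B)$ for a $B$-index $\bar c$, so $\Phi(B)$ serves $\bar x$. The slice does not change afterwards. Otherwise take a minimal $u'\in D\setminus\Phi(B)$ that begins with $\bar x$. Then $\lhd_{u'}$ has the same slice as $\Phi(B)$ and so serves $\bar x$, which contradicts $u'\in\Phi(\lhd_{u'})\setminus{\lhd_{u'}}$. Hence $D$ serves $\bar x$.

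Now suppose that the slice is empty, that $D$ does not serve $\bar x$, and that $\bar x$ has a $D$-index. Then $\varphi(\bar x,\emptyset)$ is false, so a named index defines a nonempty relation. It follows that $\Phi(D)\neq D$, a contradiction.

Interpreting $W$ by $D$ therefore satisfies the instance. The result is still a general model of $\Sigma$, because $D\in\X$.
\end{proof}

\subsection{Conservativity}

Since $\mathrm{Wit}_\varphi$ is again a schema, Lemma~\ref{lem:witness} can be applied repeatedly.

\begin{theorem}[Conservativity of Comprehension]\label{thm:conservative}
Let $\Sigma\supseteq T$ be a set of schemata that has a general model. Then $\Sigma$ has a general model that satisfies $\CAu$. If $T$ has pairing or a well-order, it has one that satisfies $\CA$.
\end{theorem}

\begin{proof}
Add countably many new constants and countably many new relation symbols of each arity. List all fixpoint formulas $\psi(x)$ and $\varphi(\bar x,Z)$ of the extended signature. Build sets $\Sigma=\Sigma_0\subseteq\Sigma_1\subseteq\cdots$ by treating one formula at each step.
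\begin{enumerate}
\item For $\psi(x)$, add $\exists x\,\psi(x)\to\psi(c)$ with an unused constant $c$.
\item For $\varphi(\bar x,Z)$, if $T$ has pairing or a well-order, add $\mathrm{Wit}_\varphi$ with an unused symbol $W$. Otherwise add both $\mathrm{Un}_\varphi$ and $\mathrm{Wit}_\varphi$ if $\Sigma_n+\mathrm{Un}_\varphi$ has a general model, and add nothing if it has none.
\end{enumerate}
Each $\Sigma_n$ has a general model by Lemma~\ref{lem:witness}, and so does their union by compactness. In such a model, the set $M_0$ of values of constants meets the assumption of Lemma~\ref{lem:hull}. The hull $(M_0,\X_0)$ is a general model of every $\Sigma_n$. All its elements are named by constants, and all its relations are defined by formulas.

Consider an instance of comprehension in the hull. After its parameters have been replaced by constants and definitions, it concerns $\exists Z\,\varphi(\bar x,Z)$ for a listed formula $\varphi$, which was treated at some step $n$. If $T$ has pairing or a well-order, $\mathrm{Wit}_\varphi$ was added. It was also added if witnesses are unique in the hull, because then the hull is a general model of $\Sigma_n+\mathrm{Un}_\varphi$. In either case the required relation is defined by the fixpoint formula $\exists a\,\varphi(\bar x,W(\bar x,a,\cdot))$ and belongs to $\X_0$.
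\end{proof}

\section{Fixpoints and Comprehension: Equivalence}\label{sec:equivalence}

The converse direction also needs an argument. Nested fixpoints produce arbitrarily many alternating set quantifiers in $\sem\varphi$, whereas comprehension allows only one. A closed segment serves as a witness for the value of a fixpoint, and such witnesses can be nested inside a single relation.

\begin{lemma}[Existence of Fixpoints]\label{lem:existence}
Every model of $\CAu$ with at least two elements is a general model.
\end{lemma}

\begin{proof}
By induction on a fixpoint formula $\varphi$, construct wf-formulas $C_\varphi$ and $E_\varphi$ with an additional tuple $\bar Z$ of relation variables and the following property. For all values of the free variables of $\varphi$, exactly one $\bar Z$ satisfies $C_\varphi$, and $\sem\varphi$ is equivalent to $E_\varphi$ at this $\bar Z$. Call $\bar Z$ the \emph{certificate}.

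Certificates can be collected. If each $\bar y$ has exactly one $\bar Z$ with $C(\bar y,\bar Z)$, then $\CAu$ yields the relations
\[
V_i=\{(\bar y,\bar z):\exists\bar Z\,(C(\bar y,\bar Z)\wedge Z_i(\bar z))\}.
\]
They form the only tuple $\bar V$ with $\forall\bar y\,C(\bar y,\bar V(\bar y,\cdot))$. In particular, $\{\bar y:\sem\varphi\}$ is defined from $\bar V$ by a wf-formula and therefore exists. This proves the lemma once the induction is complete, and it handles the quantifier step. Atoms have the empty certificate, and connectives list the certificates of their arguments.

For $[\mu Y(\bar y).\chi](\bar\theta)$, fix the parameters and let $\Phi(A)=A\cup\{\bar y:\sem\chi(\bar y,A)\}$. By the induction hypothesis and collection, each $A$ has a unique certificate from which a wf-formula defines $\Phi(A)$. A \emph{certified segment} is a segment $(D,\unlhd)$ together with the family that assigns the certificate of $\lhd_u$ to each $u\in D$, and empty relations to all other $u$. A wf-formula expresses this. By collection, every segment has exactly one certification.

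Of any two segments, one is an initial part of the other. To see this, let $J$ be the set of those $u$ in both segments up to which they have the same elements and the same order. If $J$ were a proper part of both, the next level of each would be $\Phi(J)\setminus J$, and its elements would belong to $J$.

So each $u$ is a greatest element of at most one certified segment. Hence $\CAu$ yields the set $D$ of those $u$ for which there is one. It also yields the relation $v\unlhd u$ which says that $v$ belongs to the segment for $u$. By comparability, $(D,\unlhd)$ is a segment. It is closed, since its extension would otherwise have a greatest element outside $D$. Comparability also shows that it is the only closed segment.

Being closed, $D$ is a prefixpoint of $\sem\chi$. If $P$ is another one and $u$ is minimal in $D\setminus P$, then ${\lhd_u}\subseteq P$. By positivity $u\in\Phi(\lhd_u)\subseteq P$, a contradiction. So $D$ is the least prefixpoint. Let the certificate consist of the certified segment and the certificate of $D$, with the requirement $\Phi(D)=D$. Let $E_\varphi$ be $D(\bar\theta)$.
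\end{proof}

\begin{theorem}[Deductive Power of Fixpoints and Games]\label{thm:main}
Let $T$ be a set of first-order schemata in a countable signature that contains $\exists x\exists y\;x\ne y$. Let $\varphi$ be a formula of $\GL$, or of $\Lmu$ without free fixpoint variables, whose atomic games are quantifiers. Then
\[
T\vdash\varphi\quad\Longleftrightarrow\quad\CAu+T\vdash\sem\varphi.
\]
If $T$ has pairing or a well-order, both are equivalent to $\CA+T\vdash\sem\varphi$.
\end{theorem}

\begin{proof}
If $T\vdash\varphi$, then $\sem\varphi$ holds in every model of $\CAu+T$ by Lemmas~\ref{lem:henkin} and~\ref{lem:existence}. So it is provable there, and hence in $\CA+T$.

If $T\nvdash\varphi$, then $T$ together with the negation of the universal closure of $\varphi$ has a general model by Lemma~\ref{lem:henkin}. By Theorem~\ref{thm:conservative} it has one that satisfies $\CAu$, or $\CA$ under the additional assumption. So $\sem\varphi$ is not provable from the respective principle.
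\end{proof}

The calculus also supplies the sets whose existence is proved by comprehension.

\begin{corollary}[Definable Witnesses]\label{cor:witness}
Let $T$ have pairing or a well-order, and let $\varphi(\bar x,Z)$ be a fixpoint formula. If $\CA+T\vdash\forall\bar x\,\exists Z\,\sem\varphi$, then $T\vdash\exists\bar c\;\varphi(\bar x,\chi(\bar x,\bar c,\cdot))$ for some fixpoint formula $\chi$.
\end{corollary}

\begin{proof}
Treat $\bar x$ as constants. By Theorem~\ref{thm:conservative}, $T$ with the schema $\neg\varphi(\bar x,Z)$ has no general model. By Lemma~\ref{lem:hull} and compactness, finitely many instances of this schema cannot hold together in any general model of $T$. Merge them into one formula $\chi$ as in Lemma~\ref{lem:witness}, and apply Lemma~\ref{lem:henkin}.
\end{proof}

For familiar theories, $\CA$ is a familiar principle. The first part of the next corollary is due to M\"ollerfeld \cite{Moellerfeld}.

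\begin{corollary}[Arithmetic and Set Theory]\label{cor:instances}
\leavevmode
\begin{enumerate}
\item A formula $\varphi$ is derivable from the schemata of Peano arithmetic exactly if $\Pi^1_2\text{-}\CA_0\vdash\sem\varphi$.
\item A formula $\varphi$ is derivable from the schemata of $\mathsf{ZF}$ exactly if G\"odel--Bernays class theory $\mathsf{GB}$ with $\Pi^1_1$-comprehension proves $\sem\varphi$. The axiom of choice for sets may be added on both sides.
\end{enumerate}
\end{corollary}

\begin{proof}
Both theories have pairing, so it remains to identify $\CA+T$.

In arithmetic, every $\Pi^1_1$ formula is equivalent to the well-foundedness of an arithmetical relation, by Kleene's normal form. So $\CA$ proves $\Pi^1_2$-comprehension. Conversely, $\Pi^1_2\text{-}\CA_0$ proves $\Sigma^1_2$ choice \cite[Section~VII.6]{Simpson}. By induction every wf-formula is then provably $\Delta^1_2$, which gives $\CA$.

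In $\mathsf{GB}$, a nonempty class $A$ without a minimal element has a nonempty subset without one. Start from one element, repeatedly add the predecessors of least rank in $A$ of each element obtained, and take the union after $\omega$ steps. So well-foundedness needs no class quantifier, and $\CA$ is $\Pi^1_1$-comprehension.
\end{proof}

\begin{remark}
The theorem fails with two alternating set quantifiers in place of $\exists Z$. In arithmetic that principle includes $\Pi^1_3\text{-}\CA_0$, which proves the consistency of $\Pi^1_2\text{-}\CA_0$ \cite[Section~VII.7]{Simpson}.
\end{remark}

\section{Completeness for Differential Game Logic}\label{sec:dgl}

Differential game logic is $\GL$ over the reals with additional atomic games $x'=f(x)\,\&\,Q$. Here $x$ is a tuple, $f$ is a polynomial vector field, and $Q(x)$ is a formula of real arithmetic. In such a game Angel follows the solution for a duration of her choice without leaving $Q$. This section applies Theorem~\ref{thm:main} to $\dGL$.

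\subsection{The Real Numbers}

The signature of ordered rings is extended by a predicate $\mathbb N$. The theory $\TR$ consists of the axioms of real closed fields and
\begin{gather*}
\mathbb N(0),\qquad \mathbb N(x)\to\mathbb N(x+1),\qquad
Z(0)\wedge\forall x\,(Z(x)\to Z(x+1))\to\forall x\,(\mathbb N(x)\to Z(x)),\\
\exists x\,Z(x)\wedge\exists b\,\forall x\,(Z(x)\to x\le b)\;\to\;
\exists s\,\forall b\,\bigl(s\le b\leftrightarrow\forall x\,(Z(x)\to x\le b)\bigr).
\end{gather*}
The first line only makes $\mathbb N(x)$ a name for $\dia{(x:=x-1)^*}\,x=0$. The second line is the \emph{supremum schema}. It takes the place of the sequence axiom used in \cite[Section~8]{AP}.

The usual coding is available in $\TR$. The elements of $\mathbb N$ satisfy Peano arithmetic with induction for all sets. The supremum schema makes the field Archimedean, so a real is determined by the rationals below it, and hence by a subset of $\mathbb N$. Conversely, every set $A\subseteq\mathbb N$ is coded by the real $\sum_{n\in A}4^{-n-1}$, which exists as a supremum. Thus $\TR$ has first-order pairing and interprets second-order arithmetic. Every sequence of reals given by a relation has a code $s$, whose $n$-th entry $s_n$ is first-order definable. \emph{Dependent choice} is the schema
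\[
\DC:\quad\forall x\exists y\,Z(x,y)\to\forall x\,\exists s\,\bigl(s_0=x\wedge\forall n\,(\mathbb N(n)\to Z(s_n,s_{n+1}))\bigr).
\]
Under this coding, reals are the second-order objects of arithmetic and relations on the reals are the third-order objects. Accordingly, $\Pi^2_1\text{-}\CA_0+\DC$ is taken to be $\TR+\DC$ with comprehension for the formulas $\exists Z\,\psi$, where $\psi$ is first-order and may have parameters.

\subsection{Differential Equations}

Continuous functions on an interval are coded by their values on a countable dense set. So a first-order formula $\mathrm{Sol}_{f,Q}(x,y)$ says that some solution of $x'=f(x)$ leads from $x$ to $y$ within $Q$. The semantics $\sem\varphi$ of a $\dGL$ formula interprets differential equations by $\mathrm{Sol}$ and all other constructs as before.

The calculus uses a variant of the midpoint fixpoint of \cite[Section~6]{AP}. With $|\cdot|$ the maximum norm, let
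\begin{align*}
B_K(x,y,t)&\equiv t\ge0\wedge|x|\le K\wedge|y|\le K\wedge|y-x-tf(x)|\le Kt^2,\\
\mathrm{Flow}_f(x,y,t)&\equiv\exists K\,\bigl[\nu Z(x,y,t).\,B_K(x,y,t)\wedge\exists u\,(Z(x,u,\tfrac t2)\wedge Z(u,y,\tfrac t2))\bigr](x,y,t),\\
\mathrm{Reach}_{f,Q}(x,y)&\equiv\exists t\,\bigl(\mathrm{Flow}_f(x,y,t)\wedge\forall s\,\forall u\,(s\le t\wedge\mathrm{Flow}_f(x,u,s)\to Q(u))\bigr).
\end{align*}
In game logic, $\mathrm{Reach}$ stands for its translation by $G$. Write $\vdash_{\dGL}$ for derivability in the game calculus from $\TR$ and the single axiom
\[
\mathrm{ODE}:\quad\dia{x'=f(x)\,\&\,Q}\varphi\leftrightarrow\exists y\,\bigl(\mathrm{Reach}_{f,Q}(x,y)\wedge\dia{x:=y}\varphi\bigr)\qquad(y\text{ fresh}).
\]
The estimates of \cite{AP} that justify this axiom work inside general models and need no choice.

\begin{lemma}[Flows]\label{lem:flow}
$\mathrm{Reach}_{f,Q}$ and $\mathrm{Sol}_{f,Q}$ are equivalent in every general model of $\TR$.
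\end{lemma}

\begin{proof}
Elementary calculus for coded functions is available, since it is provable in second-order arithmetic \cite{Simpson}. It suffices to show that $\mathrm{Flow}_f(x,y,t)$ holds exactly if a solution leads from $x$ to $y$ in time $t$, and that $x$ and $t$ determine $y$.

Given a solution $\gamma$ on $[0,t]$, let $K$ bound $|\gamma|$ and $|\gamma''|$. By Taylor's theorem, the triples $(\gamma(r),\gamma(s),s-r)$ with $0\le r\le s\le t$ satisfy $B_K$. They form a set that is closed under splitting at midpoints, so it is contained in the greatest fixpoint.

Conversely, fix $K$ and let $Z$ be the greatest fixpoint. Let $L$ be both a bound and a Lipschitz constant for $f$ on $|x|\le K$. By induction on $m$, every $(x,y,t)\in Z$ has a coded chain $x=x_0,\dots,x_{2^m}=y$ with $(x_i,x_{i+1},h)\in Z$, where $h=t2^{-m}$. The distances $d_i$ between two such chains with the same $x$ and $t$ satisfy
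\[
d_0=0,\qquad d_{i+1}\le(1+Lh)\,d_i+2Kh^2.
\]
Their endpoints therefore differ by at most $2Kht\,e^{Lt}$. As the field is Archimedean, $x$ and $t$ determine $y$. The same holds for $\mathrm{Flow}_f$, because $Z$ grows with $K$.

Let $(x,y,t)\in Z$. If $t=0$ then $x=y$. Otherwise, since midpoints are unique, repeated bisection defines points $\gamma(s)$ for the dyadic multiples $s\in[0,t]$ of $t$. Neighbours at distance $h$ form a triple in $Z$, so they differ by at most $(L+Kt)h$. Hence $\gamma$ extends to a Lipschitz function on $[0,t]$ from $x$ to $y$. Adding up the bounds $B_K$ shows that $\gamma(s)-x$ differs by at most $Kth$ from the Riemann sum of $f\circ\gamma$ on $[0,s]$ with mesh $h$. Thus $\gamma(s)=x+\int_0^sf(\gamma(r))\,dr$ for dyadic multiples $s$, and for all $s$ by continuity.
\end{proof}

\subsection{Completeness without an Oracle}

\begin{theorem}[Deductive Power of $\dGL$]\label{thm:dgl}
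For every $\dGL$ formula $\varphi$:
\begin{enumerate}
\item $\vdash_{\dGL}\varphi$ if and only if $\CA+\TR\vdash\sem\varphi$.
\item $\DC\vdash_{\dGL}\varphi$ if and only if $\Pi^2_1\text{-}\CA_0+\DC\vdash\sem\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under $\DC$ and first-order comprehension, a first-order definable relation is well-founded exactly if no real codes a descending sequence for it. Indeed, the range of such a sequence has no minimal element, and $\DC$ finds such a sequence in any nonempty set without a minimal element. By induction, every wf-formula is then equivalent to a first-order formula. So $\Pi^2_1\text{-}\CA_0+\DC$ is the theory $\CA+\TR+\DC$. Both parts can now be proved together, with $T$ either $\TR$ or $\TR+\DC$.

Every model of $\CA+T$ is a general model by Lemma~\ref{lem:existence}. With differential equations interpreted by $\mathrm{Sol}$, the game calculus is sound in it, and axiom $\mathrm{ODE}$ holds by Lemma~\ref{lem:flow}. This proves the implications from left to right.

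Conversely, suppose $\CA+T\vdash\sem\varphi$. Obtain $\varphi^\circ$ from $\varphi^F$ by replacing every differential equation modality according to axiom $\mathrm{ODE}$, using auxiliary variables that do not occur in $\varphi$. By Lemma~\ref{lem:flow}, $\CA+T$ proves the semantics of $\varphi^\circ$. Since $T$ has pairing, Theorem~\ref{thm:main} gives $T\vdash_{\Lmu}\varphi^\circ$.

Axiom $\mathrm{ODE}$ derives $\varphi^\circ\leftrightarrow\varphi^F$. This follows by induction on subformulas, with their free fixpoint variables replaced by arbitrary formulas in which no auxiliary variable is free. In the fixpoint case, the induction hypothesis makes each of the two fixpoint formulas a prefixpoint for the body of the other, and the induction rule applies in both directions.

Hence $\varphi^F$ is derivable in $\Lmu$ from $T$ and $\mathrm{ODE}$. The proof of Lemma~\ref{lem:transfer} also applies to instances of $\mathrm{ODE}$, because their postcondition occurs only under connectives and atomic modalities. So $\varphi$ is derivable in the game calculus.
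\end{proof}

Theorem~\ref{thm:dgl} gives a criterion for extensions of the calculus with $\DC$. A proposed axiom, about differential equations or about games, is redundant exactly if $\Pi^2_1\text{-}\CA_0+\DC$ proves each of its instances valid. That theory contains full second-order arithmetic, in which the basic theory of differential equations can be developed \cite{Simpson}. The theorem also locates the limit of the calculus. The consistency of $\Pi^2_1\text{-}\CA_0+\DC$ is a valid $\dGL$ formula, and by G\"odel's second incompleteness theorem it has no derivation.

\section{Related Work}\label{sec:related}

The calculi, their equivalence and the fixpoint description of differential equations are due to Abou El Wafa and Platzer \cite{AP}. Earlier completeness theorems for $\dGL$ are relative to an expressive logic \cite{Platzer15}, or relative to $\dL$ for rational play \cite{AP}. Completeness without an oracle is known for fragments, such as semialgebraic invariants of differential equations \cite{PlatzerTan} and robust reachability of hybrid systems \cite{APRobust}. Those results derive every valid formula of a fragment. Theorem~\ref{thm:dgl} concerns all formulas and derives those that are provably valid.

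The closest result is M\"ollerfeld's theorem \cite{Moellerfeld} that $\Pi^1_2\text{-}\CA_0$ is conservative for $\Pi^1_1$ sentences over the arithmetical $\mu$-calculus of Lubarsky \cite{Lubarsky}. Its proof develops recursion theory for a hierarchy of generalized quantifiers on the natural numbers. It underlies later work on determinacy \cite{HM} and cyclic proofs \cite{CurziMelgaard}. The argument here uses neither arithmetic nor countability of the domain, which is why it applies to real-valued games. Inductive definitions in class theories were studied by Sato \cite{Sato}. The idea of measuring a program logic by a comprehension principle is taken from Leivant \cite{Leivant}, who carried it out for first-order dynamic logic, which has one player and no alternation inside loops.

Stage comparison goes back to Moschovakis \cite{Moschovakis}. Nonmonotone induction was reduced to monotone induction by Harrington and Kechris \cite{HK}, and to positive fixpoints by Gurevich and Shelah \cite{GS} on finite structures and by Kreutzer \cite{Kreutzer} on all structures. The relation $\prec$ in Theorem~\ref{thm:ifp} is a variant of Kreutzer's construction. The addition here is a proof of its correctness from fixpoint induction alone. The treatment of $\mathrm{Wit}_\varphi$ by compactness follows model-theoretic proofs of Buss's conservation theorem in bounded arithmetic \cite{Buss,Zambella,Avigad}, where witnesses are collected by an iteration of polynomial length.

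\section{Conclusion}

Over theories with at least two elements, the calculi of first-order game logic and the first-order $\mu$-calculus derive exactly what comprehension with one uniquely witnessed set quantifier and tests for well-foundedness proves about their semantics. With pairing or a well-order, uniqueness is unnecessary. For hybrid games, the calculus with suprema, dependent choice and one axiom for differential equations matches $\Pi^2_1\text{-}\CA_0+\DC$.

Two questions remain. It is not decided here whether uniqueness can be dropped for theories that have neither pairing nor a well-order. Moreover, the argument uses compactness, so it finds the game logic derivation only by search and gives no bound on its length. A direct translation would be needed to import proofs from analysis into a theorem prover for hybrid games.

\begin{thebibliography}{99}
\small
\bibitem{AP} N.~Abou El Wafa and A.~Platzer. Differential equations as fixpoints and games. arXiv:2504.03495, 2025.
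\bibitem{APRobust} N.~Abou El Wafa and A.~Platzer. Complete robust hybrid systems reachability. arXiv:2602.22853, 2026.
\bibitem{Avigad} J.~Avigad. Saturated models of universal theories. \emph{Ann. Pure Appl. Logic} 118, 2002.
\bibitem{Buss} S.~R. Buss. \emph{Bounded Arithmetic}. Bibliopolis, 1986.
\bibitem{CurziMelgaard} G.~Curzi and L.~Melgaard. Cyclic proof theory of generalised inductive definitions. arXiv:2507.13057, 2025.
\bibitem{GS} Y.~Gurevich and S.~Shelah. Fixed-point extensions of first-order logic. \emph{Ann. Pure Appl. Logic} 32, 1986.
\bibitem{HK} L.~A. Harrington and A.~S. Kechris. On monotone vs.\ nonmonotone induction. \emph{Bull. Amer. Math. Soc.} 82, 1976.
\bibitem{HM} C.~Heinatsch and M.~M\"ollerfeld. The determinacy strength of $\Pi^1_2$-comprehension. \emph{Ann. Pure Appl. Logic} 161, 2010.
\bibitem{Henkin} L.~Henkin. Completeness in the theory of types. \emph{J. Symbolic Logic} 15, 1950.
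\bibitem{Kozen} D.~Kozen. Results on the propositional $\mu$-calculus. \emph{Theoret. Comput. Sci.} 27, 1983.
\bibitem{Kreutzer} S.~Kreutzer. Expressive equivalence of least and inflationary fixed-point logic. \emph{Ann. Pure Appl. Logic} 130, 2004.
\bibitem{Leivant} D.~Leivant. Matching explicit and modal reasoning about programs: a proof theoretic delineation of dynamic logic. In \emph{LICS}, 2006.
\bibitem{Lubarsky} R.~S. Lubarsky. $\mu$-definable sets of integers. \emph{J. Symbolic Logic} 58, 1993.
\bibitem{Moellerfeld} M.~M\"ollerfeld. \emph{Generalized Inductive Definitions: The $\mu$-Calculus and $\Pi^1_2$-Comprehension}. PhD thesis, Universit\"at M\"unster, 2002.
\bibitem{Moschovakis} Y.~N. Moschovakis. \emph{Elementary Induction on Abstract Structures}. North-Holland, 1974.
\bibitem{Parikh} R.~Parikh. Propositional game logic. In \emph{FOCS}, 1983.
\bibitem{Platzer15} A.~Platzer. Differential game logic. \emph{ACM Trans. Comput. Log.} 17(1), 2015.
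\bibitem{PlatzerTan} A.~Platzer and Y.~K. Tan. Differential equation invariance axiomatization. \emph{J. ACM} 67(1), 2020.
\bibitem{Sato} K.~Sato. Full and hat inductive definitions are equivalent in NBG. \emph{Arch. Math. Logic} 54, 2015.
\bibitem{Simpson} S.~G. Simpson. \emph{Subsystems of Second Order Arithmetic}. Second edition, Cambridge University Press, 2009.
\bibitem{Zambella} D.~Zambella. Notes on polynomially bounded arithmetic. \emph{J. Symbolic Logic} 61, 1996.
\end{thebibliography}

\end{document}
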